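# Critical statistics in the Calogero–Sutherland model on a ring: the exact level compressibility and the Kravtsov–Tsvelik conjecture at long distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the positions of $N$ Calogero–Sutherland particles on a ring in thermal equilibrium. They form a circular version of the Moshe–Neuberger–Shapiro ensemble with arbitrary Dyson index $\beta$. For every $\beta>0$ and every fixed temperature we prove that the number variance is asymptotically linear, and that its slope is the susceptibility of the ideal gas with exclusion statistics. The estimates are uniform in $N$. At low temperature we prove that the structure factor is asymptotic to $(2k/\beta)\coth(\pi k/T)$, in the mean over small wave numbers $k$. This is the long-distance, non-oscillating part of the Kravtsov–Tsvelik conjecture. The main tool is an operator inequality which expresses the exclusion principle in a cell of phase space.

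## 1. Introduction

A number variance that grows as $\chi L$ with $0<\chi<1$ is a standard signature of critical level statistics. The unitary model of Moshe, Neuberger and Shapiro [2] has this property because its eigenvalues are free fermions at finite temperature. That model and its circular versions have been treated rigorously by determinantal methods [4, 5, 6].

García-García and Verbaarschot [1] introduced the orthogonal model. They identified its eigenvalues with a trapped Calogero–Sutherland (C-S) gas at finite temperature, but could not compute its correlation functions. Their evidence for critical statistics rests on two unproved statements about the homogeneous gas. One is the conjecture of Kravtsov and Tsvelik [3] for the two-point function at low temperature. The other is that the slope of the number variance equals the susceptibility obtained from Sutherland's thermodynamics [7, 8].

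To our knowledge, neither statement has been proved for any $\beta\neq2$. The exact correlation functions of [9] concern the ground state. Generalized hydrodynamics predicts the thermal correlations at large scales [10]. Bulchandani and Essler [11] recently found an exact transport equation for the Calogero gas on the line, but did not compute thermal fluctuations.

The free energy alone does not settle the question, since the number variance concerns a window in a much larger system. Even for classical gases, recent results that identify fluctuations with the susceptibility assume control of the Lee–Yang zeros [12]. Here the interaction decays only as $r^{-2}$, and it is attractive for $\beta<2$.

In this paper we work on a ring, for all $\beta>0$. We prove the second statement at every temperature, and the first at long distances. Detailed balance and a sum rule determine the weight of the density fluctuations that move with nonzero velocity. The difficulty is to exclude a central peak of fluctuations that hardly move. We do so by bounding the number of quasiparticles that fit in a cell of phase space.

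The model and the results are given in section 2. Section 3 proves the exclusion principle, and section 4 uses it to remove the central peak. Section 5 contains a loop equation and the sum rule. The theorems are proved in section 6, and section 7 lists what remains open.

## 2. Definition of the model

Put $\theta=\beta/2$, $\alpha=1-\theta$ and $\zeta_j=e^{ix_j}$. The C-S Hamiltonian is
$$H=-\sum_{j=1}^N\partial_{x_j}^2+\sum_{i<j}\frac{\theta(\theta-1)}{2\sin^2\frac{x_i-x_j}{2}},$$
with wave functions that vanish as $|x_i-x_j|^\theta$. After division by the ground state, $H$ acts on the space $\mathcal H$ of symmetric functions in $L^2(\prod_{i<j}|\zeta_i-\zeta_j|^\beta dx)$.

The normalized Jack polynomials $\Psi_\lambda$, with integers $\lambda_1\ge\dots\ge\lambda_N$, form an eigenbasis [7, 13]. The energies are
$$E_\lambda=\sum_j\ell_j^2,\qquad \ell_j=\lambda_j+\theta\Big(\frac{N+1}2-j\Big),$$
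and $E_\lambda-E_0=N\|\partial_{x_1}\Psi_\lambda\|^2$. The Gibbs state $w$ has eigenvalues $w_\lambda\propto e^{-\tau E_\lambda/N^2}$, and $\langle\cdot\rangle$ denotes the thermal average. The positions have the joint density
$$\prod_{i<j}|\zeta_i-\zeta_j|^\beta\sum_\lambda w_\lambda|\Psi_\lambda|^2 .$$
The levels $Nx_j/2\pi$ have unit density. In the normalization of [1, 3] the temperature is $T=4\pi/(\beta\tau)$.

Let $p_n=\sum_j\zeta_j^n$. The structure factor is $S(n)=\langle|p_n|^2\rangle/N$, and the variance of the number of levels in an interval of length $L$ is
$$\Sigma^2(L)=2N\sum_{n\ge1}S(n)\frac{\sin^2(\pi nL/N)}{\pi^2n^2}.\tag{1}$$

For $n\geq1$, a *transition* is a pair $\lambda\to\mu$ with $p_{\mu\lambda}=(\Psi_\mu,p_n\Psi_\lambda)\ne0$. Its *velocity* is $v=(E_\mu-E_\lambda)/(2nN)$. The dynamic structure factor is the measure
$$S_n=\frac1N\sum_{\lambda,\mu}\frac{w_\lambda+w_\mu}2|p_{\mu\lambda}|^2\,\delta_v ,$$
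whose total mass is $S(n)$.

### 2.1 Results

Sutherland's occupation number $\rho(v)\in(0,1/\theta)$ is defined by
$$(1-\theta\rho)^\theta(1+\alpha\rho)^\alpha=\rho\,e^{\tau v^2-\gamma},\qquad \int\rho\,dv=1,\tag{2}$$
where the second condition fixes $\gamma$. Put
$$\chi(v)=\rho(1-\theta\rho)(1+\alpha\rho),\qquad\chi=\int\chi(v)\,dv .$$
Differentiating (2) gives $\partial_\gamma\rho=\chi(v)$ and $-\rho'=2\tau v\chi(v)$. Thus $\chi$ is the susceptibility.

**Theorem 1.** *Fix $\beta>0$ and $\tau>0$. As $L\to\infty$, uniformly in $N\ge2L$,*
$$\Sigma^2(L)=\chi L\,(1-L/N)+o(L).$$
*Moreover, if $m\ge1$ and $m/N\to0$, then for every bounded continuous $h$*
$$\frac1m\sum_{1\le n\le m}\Big|S_n(h)-\int h(v)\chi(v)\,dv\Big|\to0.\tag{3}$$

For $\beta\ge1$ one has $0<\chi<1$. In the orthogonal case $\beta=1$,
$$\rho(v)=\frac2{\sqrt{1+4e^{2(\tau v^2-\gamma)}}},\qquad\chi=1-\frac14\int\rho^3\,dv .$$

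**Theorem 2.** *Fix $\beta>0$, let $T\to0$, and put $S_T(k)=(2k/\beta)\coth(\pi k/T)$.*

*(i) If $m\ge1$ and $m/N\to0$, then*
$$\sum_{1\le n\le m}|S(n)-S_T(n/N)|=o\big(m(T+m/N)\big).$$

*(ii) If $L\to\infty$ and $N/L\to\infty$, then*
$$\Sigma^2(L)=(1+o(1))\frac2{\beta\pi^2}(\log L+\pi TL).$$

*(iii) If $NT\to\infty$, the connected two-point function satisfies*
$$T^{-2}R_{2,c}(r/T)\to-\frac1{\beta\sinh^2\pi r}$$
*in the sense of distributions on $r\ne0$.*

No other relation between the limits is assumed. For $\beta=1$ the Kravtsov–Tsvelik conjecture reads $R_{2,c}=-K^2-K'\int_r^\infty K$, with $K(r)=T\sin\pi r/\sinh\pi Tr$. One integration by parts shows that its scaling limit is the one in (iii). The slope $2T/\pi$ in (ii) is the one predicted in [1].

Below, $C$ and $c$ are positive constants that depend only on $\beta$ and on a lower bound for $\tau$. Subscripts indicate further dependence. The number $m\ge1$ is real, and
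$$k=m/N,\qquad k_n=n/N,\qquad\mathcal S(m)=\sum_{1\le n\le m}S(n).$$

### 2.2 Excited states and Cherednik operators

When $\lambda_j$ increases by one, we say that a box is added at the position $a=\ell_j$, taken before the increase.

We use the Pieri rules [13]. For $|\omega|<1$, multiplication by $\prod_j(1-\omega\zeta_j)$ adds a vertical strip, meaning $0\le\mu_j-\lambda_j\le1$. Multiplication by $\prod_j(1-\omega\zeta_j)^{-\theta}$ adds a horizontal strip, meaning $\lambda_j\le\mu_j\le\lambda_{j-1}$. In either strip the boxes are at least $\min(1,\theta)$ apart.

It follows that $p_n$ adds $n$ boxes and $p_{-n}$ removes $n$ boxes. For a transition, $\bar a=Nv$ is the mean of $a+\frac12$ over its boxes.

Let $s_{ij}$ exchange two variables. The Cherednik operators are
$$A_i=\zeta_i\partial_{\zeta_i}+\frac\theta2\sum_{j\ne i}\Big[\frac{\zeta_i+\zeta_j}{\zeta_i-\zeta_j}(1-s_{ij})+\operatorname{sgn}(j-i)s_{ij}\Big].$$
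They have the following known properties [14].

- They are commuting self-adjoint operators with a joint eigenbasis of Laurent polynomials. Each joint eigenvalue is a rearrangement of some $(\ell_1,\dots,\ell_N)$.
- A symmetric function of the $A_i$ commutes with permutations, and acts on $\Psi_\lambda$ by its value at $\ell$.
- $s_{i,i+1}A_i=A_{i+1}s_{i,i+1}+\theta$.
- For a suitable cyclic permutation $\sigma$, one has $\zeta_1^{-1}\sigma(A_1,\dots,A_N)\sigma^{-1}\zeta_1=(A_2,\dots,A_N,A_1+1)$.

We work on functions symmetric in $\zeta_2,\dots,\zeta_N$. Write $A=A_1$ and $X=\zeta_1$, and let $\Pi=N^{-1}(1+\sum_{j>1}s_{1j})$ be the projection on $\mathcal H$. Then $p_n=N\Pi X^n\Pi$. For $\Phi=\sum_j\varphi(x_j)$ and $Q_F=\sum_jF(A_j)$ we have
$$[A,X]=\alpha X+\theta N\Pi X,\qquad[A,\Phi]=-i\varphi'(x_1),\qquad[Q_F,X]=X\big(F(A+1)-F(A)\big).\tag{4}$$
The first two relations follow from the definition of $A$, and the third from the last property above.

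For an operator $O$ that adds boxes, define
$$(\mathcal D_fO)_{\mu\lambda}=O_{\mu\lambda}\sum_{\text{boxes}}f(a).$$
If $F(a+1)-F(a)=f(a)$, then $\mathcal D_fO=[Q_F,O]$.

Let $z=\xi+i\eta$ with $\eta>0$, and put $R=(z-A)^{-1}$. The conserved charges have the generating function (compare [15])
$$Y(z):=1+\theta N\,\Pi R\Pi=\prod_j\frac{z-\ell_j+\theta}{z-\ell_j}=\exp\int_{\mathcal O}\frac{da}{z-a},\qquad\mathcal O=\bigcup_j[\ell_j-\theta,\ell_j].\tag{5}$$
To see this, put $R_i=(z-A_i)^{-1}$. The exchange relation gives $s_{i-1,i}\cdots s_{12}R_1\Pi=R_i\prod_{j<i}(1+\theta R_j)\Pi$. Multiply by $\theta\Pi$ on the left and sum over $i$.

The intervals in $\mathcal O$ do not overlap. We call $\mathcal O^c$ the set of holes.

### 2.3 Thermodynamics

**Lemma 3.**

*(a) The quantity $D^2:=N^{-3}\langle H-E_0\rangle$ is at most $C\tau^{-1}(\tau^{-1}+N^{-1})$.*

*(b) Let $J=[-\theta N/4,\theta N/4]$. If $N\geq8$ and $\tau$ is large, then $\langle|\mathcal O^c\cap J|\rangle\le CNe^{-c\tau}$.*

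*(c) As $N\to\infty$ with $\tau$ fixed, $N^{-1}\sum_j\delta_{\ell_j/N}$ converges weakly in probability to $\rho\,dv$. If also $\tau\to\infty$, the same holds with $\rho=\theta^{-1}\mathbf 1_{|v|<\theta/2}$.*

*Proof.* With the gaps $\Delta_j=\lambda_j-\lambda_{j+1}$,
$$E_\lambda-E_0=\sum_j\lambda_j^2+\theta\sum_jj(N-j)\Delta_j .$$
Let $Z(\tau)=\sum_\lambda e^{-\tau(E_\lambda-E_0)/N^2}$. Summing first over a common shift of the $\lambda_j$, and then over the gaps, gives
$$1\le Z(\tau)\le\big(1+\sqrt{\pi N/\tau}\big)\prod_{j\ge1}\big(1-e^{-\tau\theta j/2N}\big)^{-2}\le e^{C(1+N/\tau)}.$$
Jensen's inequality gives $\tau\langle H-E_0\rangle/2N^2\le\log Z(\tau/2)$. This proves (a), which implies the second half of (c).

For (b), note that $\sum\lambda_j^2\le\epsilon N^3$ outside an event of probability $Z(\tau/2)e^{-\epsilon\tau N/2}$. For small fixed $\epsilon$, the holes in $J$ then lie in gaps with $N/8\le j\le7N/8$, whose lengths are $\Delta_j$.

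A nonzero gap can be reduced by one. Lower $\lambda_1,\dots,\lambda_j$ if $\lambda_j>0$, and raise $\lambda_{j+1},\dots,\lambda_N$ otherwise. This map is at most two-to-one, and it lowers the energy by at least $\theta j(N-j)$. Hence $\mathbb P(\Delta_j\ge t+1)\le2e^{-c\tau}\mathbb P(\Delta_j\ge t)$ for these $j$, which proves (b).

The first half of (c) is Sutherland's result [7, 8], and we recall the counting behind it. One can place $r$ consecutive $\ell_j$ in an interval of length $l$ in $\binom{l+\alpha r+O(1)}r$ ways. Divide $[-VN,VN]$ into cells of length $\epsilon N$. The Gaussian weight makes the contribution of the exterior to the free energy negligible as $V\to\infty$. The empirical measure therefore concentrates at the minimizer of
$$\int\big[\tau v^2\rho+\rho\log\rho+(1-\theta\rho)\log(1-\theta\rho)-(1+\alpha\rho)\log(1+\alpha\rho)\big]dv .$$
This functional is strictly convex, and (2) is its Euler equation. ∎

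## 3. An exclusion principle in phase space

Say that a bounded operator $O$ on $\mathcal H$ has *range* $y$ if
$$\|e^{-is\Phi}Oe^{is\Phi}\|\le\|O\|\,e^{y\|\varphi'\|_\infty|\operatorname{Im}s|}$$
for all complex $s$ and all smooth real periodic $\varphi$. By the Phragmén–Lindelöf theorem, it suffices to prove this with any constant in place of $\|O\|$.

Multiplication operators have range zero, and ranges add under products. The operators of range $y$ form a linear space that is closed under adjoints and bounded strong limits.

Bernstein's inequality [16] states that an entire function $g$ of exponential type $b$ satisfies $\sup_{\mathbb R}|g'|\le b\sup_{\mathbb R}|g|$. For $O$ of range $y$ it gives
$$\|[\Phi,O]\|\le y\|\varphi'\|_\infty\|O\|.\tag{6}$$

Put $\|f\|_W=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|f|$. Let $\mathcal B_y$ be the class of continuous $f$ with $\|f\|_W<\infty$ whose Fourier transform is supported in $[-y,y]$.

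**Lemma 4.** *If $f\in\mathcal B_y$ and $F(a)=\sum_{j\ge1}f(a-j)$, then $Q_F$ has range $y$.*

*Proof.* By (4), $e^{-is\Phi}Ae^{is\Phi}=A+s\varphi'(x_1)$. Hence $Z_t=-i\theta N\Pi e^{-itA}\Pi$ has range $t$ for $t\geq0$, and $Y-1=\int_0^\infty e^{izt}Z_t\,dt$. Expanding $\log Y$ for large $\eta$ and using (5), we obtain
$$\frac{1-e^{i\theta t}}t\sum_je^{-it\ell_j}=\sum_{l\ge1}\frac{(-1)^{l-1}}l\,(Z^{*l})_t .$$
The convolutions are on $[0,\infty)$, so each term has range $t$ and the series converges in norm. By strong continuity and by taking adjoints, $\sum_je^{-it\ell_j}$ has range $|t|$ for all real $t$.

Fourier inversion now proves the claim for the partial sums of $F$. These converge boundedly to $F$. ∎

Define the smoothed density
$$P=\sum_{n\ge1}c_np_n,\qquad c_n=\min(1,2-n/m)_+ .$$
Roughly, $m^{-2}\mathcal D_fP$ measures the density of quasiparticles at a point, with spatial resolution $1/m$ and with weight $f$ in momentum. The next bound contains neither $N$ nor the state.

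**Proposition 5.** *If $f\in\mathcal B_y$, then $\|\mathcal D_fP\|\le Cm\,e^{Cmy}\|f\|_W$.*

*Proof.* Convolution with the de la Vallée Poussin kernel leaves $f$ unchanged, and this kernel is a difference of two positive Fejér kernels. Splitting $f$ into four nonnegative parts and convolving each, we may assume $f\ge0$, at the cost of doubling $y$. Take $Q=Q_F$ from Lemma 4.

Let $\omega=re^{-it}$ with $r<1$, and let $\varphi(x)=-2\arg(1-\omega e^{ix})$. Then
$$e^{i\theta\Phi}=\prod_j(1-\bar\omega\bar\zeta_j)^{\theta}\prod_j(1-\omega\zeta_j)^{-\theta},\qquad e^{-i\Phi}=\prod_j(1-\bar\omega\bar\zeta_j)^{-1}\prod_j(1-\omega\zeta_j).$$
Each of these unitaries first adds one strip and then only removes boxes. So it raises the eigenvalue of $Q$ by at most $q=C\|f\|_W$.

A unitary $U$ with this property satisfies $U^*\mathbf 1_{Q\le b+q}U\ge\mathbf 1_{Q\le b}$ for all $b$. Integration over $b$ gives $U^*QU\le Q+q$. With $Q(s)=e^{-is\Phi}Qe^{is\Phi}$ we have thus shown
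$$Q(\theta)\le Q+q,\qquad Q(-1)\le Q+q .$$

Choose $r=e^{-2(1+\theta)y}$. Then $y\|\varphi'\|_\infty=2yr/(1-r)\le1/(1+\theta)$. The operator $Q'=i[Q,\Phi]$ is bounded and has range $y$, so (6) gives $\|Q''(s)\|\le\|Q'\|/(1+\theta)$ for real $s$. By Taylor's formula,
$$Q'\le q/\theta+\tfrac12\|Q'\|,\qquad-Q'\le q+\tfrac12\|Q'\|.$$
Therefore $\|[Q,\Phi]\|\le C\|f\|_W$ for every $t$.

Finally, $\Phi=-i\sum_{n\ge1}n^{-1}r^n(e^{-int}p_n-e^{int}p_{-n})$, so that
$$P=i\int\Phi\,\kappa_r(t)\frac{dt}{2\pi},\qquad\kappa_r(t)=\sum_{n\ge1}nc_nr^{-n}e^{int}.$$
Apply the Cauchy–Schwarz inequality separately on $|t|<1/m$ and $|t|>1/m$. With Parseval's identity this gives
$$\|\kappa_r\|_{L^1}\le Cm^{-1/2}\|\kappa_r\|_{L^2}+Cm^{1/2}\|(1-e^{it})\kappa_r\|_{L^2}\le Cm\,e^{Cmy}.\tag{7}$$
The proposition follows. ∎

## 4. Absence of a central peak

Give each transition with $m/2<n\le m$ the weight $\sqrt{w_\lambda w_\mu}\,|p_{\mu\lambda}|^2/N$, and call the resulting measure $\mathbb M$. We first show that the boxes of a typical transition lie close together. We then apply the exclusion principle to the slow transitions.

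### 4.1 A Riccati identity

Put
$$f^{(1)}(a)=\log\frac{z-a-\alpha}{z-a},\qquad\tilde p_n=\exp(\mathcal D_{f^{(1)}})\,p_n,\qquad u_n=\tilde p_n-p_n .$$
The map $p_n\mapsto\tilde p_n$ is conjugation by a conserved operator. It is modelled on the Bäcklund transformation of the Calogero system [17].

**Lemma 6.** *For $n\ge1$,*
$$\Big(z+\frac{\theta+\alpha n}2\Big)u_n-\frac{[H,u_n]}{2n}+\alpha np_n=-\frac\theta2\sum_{j=1}^{n-1}\big(u_{n-j}u_j+[p_{n-j},u_j]\big).\tag{8}$$

*Proof.* We compute on Laurent polynomials. Let $a_n=N\Pi X^nA\Pi$ and $q_n=\sum_{j=1}^{n-1}p_{n-j}p_j$. By (4), with $H=\sum A_j^2$,
$$[H,X]=X(2A+1),\qquad AX^n=X^nA+\alpha nX^n+\theta N\sum_{j=1}^nX^{n-j}\Pi X^j .$$
Since the $p_j$ commute, these relations give
$$N\Pi AX^n\Pi=a_n+(\alpha n+\theta N)p_n+\theta q_n,\qquad\frac{[H,p_n]}{2n}=a_n+\frac{\theta+\alpha n}2p_n+\frac\theta2q_n .\tag{9}$$

The conjugation fixes $A$, $\Pi$ and $H$, and sends $X$ to $\tilde X=X(z-A-\alpha)R$. So (9) also holds with tildes. Moreover, (4) gives $\tilde X(z-A)=(z-A)X+\theta N\Pi X$, and hence
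$$\tilde X^n(z-A)-(z-A)X^n=\theta N\sum_{j=1}^n\tilde X^{n-j}\Pi X^j .$$
Compressing to $\mathcal H$ and using the first identity in (9), we find
$$zu_n-\tilde a_n+a_n+\alpha np_n+\theta q_n=\theta\sum_{j=1}^{n-1}\tilde p_{n-j}p_j .$$
Eliminating $a_n$ and $\tilde a_n$ by the second identity in (9) yields (8). ∎

### 4.2 Concentration of the boxes

The spread of a transition on the scale $\eta$ is
$$\sigma_\eta=\frac1n\sum_{\text{boxes}}\frac{(a-\bar a)^2}{(a-\bar a)^2+\eta^2}.$$

**Proposition 7.** *For $0<\epsilon<1$, $V>0$ and $\eta\ge C_\epsilon m$,*
$$\mathbb M\{|v|\le V,\ \sigma_\eta\ge\epsilon\}\le C_\epsilon\Big[\frac{m^2}{\eta^2}\mathcal S(2m)+\Big(V+\frac\eta N\Big)\frac{m^4}{\eta^3}\Big].$$

*Proof.* If $\beta=2$, a transition moves a single fermion. Then $\sigma_\eta\le m^2/\eta^2$, and the set is empty. So assume $\alpha\ne0$. Put $U=\sum c_nu_n$. For $n\le m$, the right side of (8) has the same matrix elements as $-\frac\theta2(U^2+[P,U])$.

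*Norms.* In terms of the Schatten norms $\|\cdot\|_{S_p}$, put
$$\|O\|_2=\|w^{1/4}Ow^{1/4}\|_{S_2},\qquad\|O\|_4=\|w^{1/4}O\|_{S_4}+\|Ow^{1/4}\|_{S_4}.$$
Hölder's inequality gives $\|O\|_2\le\|O\|$ and $\|O^2\|_2\le\|O\|_4^2$. We also have
$$\|Ow^{1/4}\|_{S_4}^4=\sum\sqrt{w_\lambda w_\mu}\,|(O^*O)_{\mu\lambda}|^2\le\langle(O^*O)^2\rangle,$$
and therefore
$$\|O\|_4^4\le C\|O\|^2\sum_{\lambda,\mu}(w_\lambda+w_\mu)|O_{\mu\lambda}|^2.\tag{10}$$

On operators that add at most $2m$ boxes, $\mathcal D_f$ has norm at most $4m\sup|f|$, both for $\|\cdot\|$ and for $\|\cdot\|_4$. This follows from Bernstein's inequality applied to the isometries $e^{it\mathcal D_{\operatorname{Re}f}}$ and $e^{it\mathcal D_{\operatorname{Im}f}}$.

*Dyadic pieces.* Besides $f^{(1)}(a)=-\int_0^\alpha(z-a-t)^{-1}dt$, we will need
$$f^{(3)}(a)=-2\int_0^\theta\!\!\int_0^1(z-a+t-t')^{-3}dt'\,dt .$$
The function $(z-a)^{-j}$ is a multiple of $\int_0^\infty y^{j-1}e^{iy(z-a)}dy$. Insert a smooth partition of unity on the intervals $1/2d\le y\le2/d$, with $d\in2^{\mathbb Z}\eta$, and integrate by parts twice. For $\eta\geq1$ this gives $f^{(j)}=\sum_df_d^{(j)}$, where $f_d^{(j)}\in\mathcal B_{2/d}$ and
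$$|f_d^{(j)}(a)|\le Cd^{-j}e^{-c\eta/d}(1+|a-\xi|/d)^{-2}.$$
For $\eta\ge Cm$, Proposition 5 then gives
$$\|\mathcal D_{f_d^{(j)}}P\|\le Cm\,d^{1-j}e^{-c\eta/d}.\tag{11}$$
We write $\mathcal D_d$ for $\mathcal D_{f_d^{(1)}}$.

*The square.* For any set of at most $2m$ boxes, $\int|\sum f_d^{(1)}(a)|^2d\xi\le Cm^2/d$. By (10) and (11),
$$\int\|\mathcal D_dP\|_4^4\,d\xi\le Cm^4N\mathcal S(2m)\,d^{-1}e^{-c\eta/d}.$$
Expanding the exponential shows that $\|U\|_4\le2\|\mathcal D_{f^{(1)}}P\|_4$ for $\eta\geq Cm$. We sum over $d$ by Minkowski's inequality and obtain
$$\int\|U^2\|_2^2\,d\xi\le Cm^4N\mathcal S(2m)/\eta .\tag{12}$$

*The commutator.* Expand
$$U=\sum_{l\ge1}\frac1{l!}\sum_{d_1,\dots,d_l}\mathcal D_{d_1}\cdots\mathcal D_{d_l}P .$$
By Lemma 4, each product has range $\sum_i2/d_i$. Apply (6) to the real and imaginary parts of $P$, for which $\|\varphi'\|_\infty\le Cm^2$. In the term that carries $1/d_i$, use (11) for $\mathcal D_{d_i}P$ and the bound $4m\sup|f|$ for the other factors. Since $\sum_dd^{-1}e^{-c\eta/d}\le C/\eta$,
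$$\|[P,U]\|\le\frac{Cm^3}\eta\sum_{l\ge1}\frac{l}{l!}\Big(\frac{Cm}\eta\Big)^{l-1}\le\frac{Cm^3}\eta .\tag{13}$$

*The left side of (8).* For $|\xi-\bar a|\le\eta$, its matrix element is
$$\alpha n\,p_{\mu\lambda}\Big[\frac1n\sum_{\text{boxes}}\frac{\bar a-a}{z-a}+O(m/\eta)\Big].$$
The real part of the bracket is $\sigma_\eta+O((|\xi-\bar a|+m)/\eta)$. Suppose that $\sigma_\eta\ge\epsilon$ and $|\xi-\bar a|\le c\epsilon\eta$. Then
$$|(U^2+[P,U])_{\mu\lambda}|\ge c\epsilon m|p_{\mu\lambda}| .$$
Square this, sum with the weights $\sqrt{w_\lambda w_\mu}$, and integrate over $|\xi|\le VN+\eta$. The proposition follows from (12) and (13). ∎

### 4.3 Slow transitions

**Proposition 8.** *Let $K$ be sufficiently large. For $k\le1$ and $0<\delta\le\theta/8$,*
$$\mathbb M\{|v|\le\delta\}\le C_K(\delta+k^{2/3})\,m\,(k+\tau^{-1})+\frac CK\Big(\frac m\tau+\mathcal S(2m)\Big).$$

*Proof.* By (5), the operator $W=\mathcal D_{f^{(3)}}P$ equals $\partial_z[\log Y,P]$. By (11), $\|W\|\le Cm/\eta^2$.

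Suppose $|\xi-\bar a|\le\eta$. The mean of $f^{(3)}$ over the boxes is then
$$-2\theta(z-\bar a)^{-3}+O\big(\eta^{-3}\sigma_\eta^{1/2}+\eta^{-4}\big).$$
So for a small fixed $\epsilon_0$ and $\eta\geq Cm$,
$$\mathbb M\{|\bar a-\xi|\le\eta,\ \sigma_\eta<\epsilon_0\}\le\frac{C\eta^6}{Nm^2}\|W\|_2^2\le\frac{C\eta^2}N .\tag{14}$$
We will sum (14) over $\xi\in\eta\mathbb Z\cap[-\delta N,\delta N]$, and use Proposition 7 for the transitions with $\sigma_\eta\ge\epsilon_0$. Put $K'=\min(k^{-1/3},\tau)$.

If $K'<K$, take $\eta=Km$. We obtain the bound $C_Km(\delta+k)+CK^{-2}\mathcal S(2m)$. This suffices, because in this case $k+\tau^{-1}\ge K^{-3}$.

If $K'\ge K$, take $\eta=K'm\le k^{2/3}N$. The temperature is now low, and we improve (14) by using the scarcity of holes. Put
$$\psi_j=\int_{\mathcal O^c}\frac{\eta^j\,da}{|z-a|^{j+1}}\quad(j=1,2,3),\qquad\psi_*=\int_{\mathcal O^c\cap J}\frac{\eta\,da}{|z-a|^2}.$$
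Then $\psi_*\le\pi$ and $\psi_j\le\psi_*+C(\eta/N)^j$.

On $\Psi_\lambda$, formula (5) gives $Y=-|Y|e^{i\psi_1}$ and $Y'/Y=\int_{\mathcal O^c}(z-a)^{-2}da$. Consequently
$$\eta|Y'/Y|\le\psi_1,\qquad\eta\operatorname{Re}(Y'/Y)=\psi_1-2\psi_3,\qquad\eta|\operatorname{Im}(Y'/Y)|\le2\psi_2 .$$
By the spectral theorem for $A$,
$$\begin{aligned}\eta\,\theta N\|R\Psi_\lambda\|^2&=-\operatorname{Im}Y\le|Y|\psi_1,\\ 2\eta^3\theta N\|R^2\Psi_\lambda\|^2&=-\operatorname{Im}Y+\eta\operatorname{Re}Y'\le C|Y|(\psi_3+\psi_1\psi_2+\psi_1^3).\end{aligned}\tag{15}$$

Since $\operatorname{Re}(iY)>0$, relation (4) gives
$$[\log Y,P]=i\theta N\int_0^\infty(t+iY)^{-1}\Pi R\;\kappa_1(x_1)\;R\Pi(t+iY)^{-1}dt .$$
Here $\|\kappa_1\|_{L^1}\le Cm$, by (7) with $r=1$. Call the right factor $B_t=R\Pi(t+iY)^{-1}$. From (15) and $|t+iY|^2\ge t^2+|Y|^2$ we get
$$\theta N\!\int\|B_t\Psi_\lambda\|^2dt\le\frac C\eta\Big(\psi_*+\frac\eta N\Big),\qquad\theta N\!\int\|\partial_zB_t\Psi_\lambda\|^2dt\le\frac C{\eta^3}\Big(\psi_*+\frac{\eta^3}{N^3}\Big).$$
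The adjoints of the left factor and of its $z$-derivative obey the same bounds.

Each of these vectors $\Xi$ is a homogeneous Laurent polynomial, so $|\Xi|^2$ is invariant under rotations. Hence $\||\kappa_1|^{1/2}\Xi\|^2\le Cm\|\Xi\|^2$. Differentiate the integral in $z$, and write each term of $w^{1/2}Ww^{1/2}$ as a product of two Hilbert–Schmidt operators. This yields
$$\|w^{1/2}Ww^{1/2}\|_{S_1}\le\frac{Cm}{\eta^2}\Big(\langle\psi_*\rangle^{1/2}+\frac{\eta^2}{N^2}\Big).$$
Since $\|W\|_2^2\le\|W\|\,\|w^{1/2}Ww^{1/2}\|_{S_1}$, the last bound in (14) improves by the factor in parentheses.

We have $\sum_\xi\psi_*\le C|\mathcal O^c\cap J|/\eta$. Lemma 3(b) and the Cauchy–Schwarz inequality therefore give $\sum_\xi\langle\psi_*\rangle^{1/2}\le Ce^{-c\tau}N/\eta$. Altogether,
$$\mathbb M\{|v|\le\delta\}\le C(\delta+k^{2/3})\Big(\frac{\eta^3}{N^2}+\frac{m^4}{\eta^3}\Big)+C\eta e^{-c\tau}+\frac{C}{K^2}\mathcal S(2m).$$
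It remains to note that $\eta^3/N^2\le mk$, that $m^4/\eta^3\le m(k+\tau^{-3})$, and that $\eta e^{-c\tau}\le m\tau e^{-c\tau}\le Cm/(K\tau)$. ∎

## 5. Loop equation and sum rules

Define the signed measure
$$\Gamma_n=\frac1n\sum_{\lambda,\mu}(w_\lambda-w_\mu)|p_{\mu\lambda}|^2\delta_v=\frac2{k_n}\tanh(\tau k_nv)\,S_n .\tag{16}$$
The second form is detailed balance, $w_\mu/w_\lambda=e^{-2\tau k_nv}$. The $f$-sum rule $[p_{-n},[H,p_n]]=2Nn^2$ says that $v\,\Gamma_n$ is a probability measure. Writing $\|\Gamma_n\|$ for the total variation, we deduce
$$S_n\{|v|>\delta\}\le\frac1{2\tau\delta^2}+\frac{k_n}{2\delta},\qquad\|\Gamma_n\|\le1+2\tau S(n),\qquad\|\Gamma_n\|\le\frac{2S(n)}{k_n}.\tag{17}$$

### 5.1 The loop equation

Wavelengths shorter than the thermal length can be treated by integration by parts, as for the log-gas [18].

**Lemma 9.** *Let $\Lambda(m)=N^{-1}\sum_{n\ge1}e^{-2n/m}S(n)$. Then $\Lambda(m)\le C(k+\tau^{-1})^2$. If $k\to0$ and $\tau k\to\infty$, then*
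$$\sum_{n\ge1}e^{-2n/m}\big(S(n)-k_n/\theta\big)=o(mk).\tag{18}$$

*Proof.* Let $\omega=e^{-1/m-it}$, let a dot denote $\omega\partial_\omega$, and put
$$b_j=\frac{\omega\zeta_j}{1-\omega\zeta_j},\qquad G=\frac1N\sum_jb_j,\qquad g=\frac{\bar G}{1+G}.$$
Then $\langle|G|^2\rangle=\Lambda(m)$. The Poisson integral of the empirical measure is $1+2\operatorname{Re}G>0$, so $|g|\le\min(1,2|G|)$. Also $|b_j|\le2m$ and $N^{-1}\sum|\dot b_j|\le Cm|1+G|$.

By (4), $[A,b_1]=\alpha\dot b_1+\theta N(1+b_1)\Pi b_1$. On symmetric functions $A$ acts as $-i\partial_{x_1}$ plus a constant. Multiply the commutator by $g$, and average over the state and over $t$. The result is
$$\theta N\Lambda(m)+\alpha\langle g\dot G\rangle=\frac1N\Big\langle\frac{G_1+gG_2}{1+G}\Big\rangle+\mathcal E,\qquad G_1=\frac1N\sum b_j\overline{\dot b_j},\quad G_2=\frac1N\sum b_j\dot b_j .\tag{19}$$
Here $\mathcal E$ collects the two terms in which the derivative falls on $\Psi_\lambda$. With $D$ as in Lemma 3,
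$$|\mathcal E|\le2ND\Big\langle\frac1N\sum_j|\hat g(x_j)|^2\Big\rangle^{1/2},\qquad\hat g(x_j)=\int g\,b_j\frac{dt}{2\pi}.$$

The function $\hat g$ is the Poisson integral of the positive-frequency part $g_+$ of $t\mapsto g$. By Jensen's inequality and the boundedness of $g\mapsto g_+$ on $L^4$,
$$\frac1N\sum_j|\hat g(x_j)|^2\le\int|g_+|^2(1+2\operatorname{Re}G)\frac{dt}{2\pi}\le\|g\|_{L^2}^2+C\|G\|_{L^2}\|g\|_{L^4}^2\le C\|G\|_{L^2}^2 .$$
So $|\mathcal E|\le CND\Lambda^{1/2}$. The pointwise bounds above now turn (19) into
$$\Lambda\le Ck^2+C(k+D)\Lambda^{1/2}.$$
By Lemma 3(a), $D^2\le C\tau^{-1}(\tau^{-1}+k)$. This proves the first claim.

For the second claim, the constant Fourier term of $G_1$ is $\sum ne^{-2n/m}$, and that of $G_2$ is zero. Their other coefficients are at most $Cm^2e^{-|n|/2m}$. Moreover $\langle|\dot G|^2\rangle\le Cm^2\Lambda(2m)$ and $|(1+G)^{-1}-1|\le2|G|$. Thus (19) gives
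$$\Big|\theta\Lambda(m)-N^{-2}\sum ne^{-2n/m}\Big|\le C(D+k^2)\Lambda(2m)^{1/2}+Ck\Lambda(2m).$$
In the stated limit $D=o(k)$, so the right side is $o(k^2)$. ∎

**Corollary 10.** *For all $m\ge1$, $\mathcal S(m)\le Cm\min(1,k+\tau^{-1})$.*

*Proof.* The supremum $M$ of $\mathcal S(m)/(m(k+\tau^{-1}))$ over $m\geq1$ is finite, since $S(n)\le N$. For $k\ge\min(1,\tau^{-1})$, Lemma 9 bounds this ratio by $C$.

For smaller $k$ take $\delta=\theta/8$. Use (17) on $|v|>\delta$. On $|v|\le\delta$ the weights in $S_n$ and $\mathbb M$ are comparable, so Proposition 8 applies. We obtain
$$\mathcal S(m)-\mathcal S(m/2)\le(C_K+CM/K)\,m\,(k+\tau^{-1}).$$
Summing over $m,m/2,\dots$ gives $M\le C_K+CM/K$. For large $K$ this means $M\le C$.

It remains to treat $m>N$. The $S(n)\geq0$ are the Fourier coefficients of a positive measure, with $S(0)=N$. Positivity of the Fejér kernel gives, for every integer $n_0$,
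$$\sum_n(1-|n-n_0|/N)_+S(n)\le N+2\mathcal S(N)\le CN .$$
Hence $\mathcal S(m)\le Cm$. ∎

### 5.2 A sum rule for the conserved charges

Let $\hat\Gamma_n(h)$ be defined like $\Gamma_n(h)$, with $h(v)$ replaced by the mean of $h(a/N)$ over the boxes of the transition.

Let $\mathcal R$ be the span of the functions $(u-v)^{-2}$ with $u\notin\mathbb R$. It is dense in $C_0(\mathbb R)$, because a measure that annihilates it has zero Stieltjes transform.

**Lemma 11.** *For $h\in\mathcal R$ and $1\le n\le N$,*
$$\Big|\hat\Gamma_n(h)-\Big\langle\frac1N\sum_jh'(\ell_j/N)\Big\rangle\Big|\le\frac{C_h}N\big(n+\mathcal S(n)+\|\Gamma_n\|\big).$$

*Proof.* It suffices to take $h=(u-v)^{-2}$ with $\operatorname{Im}u>0$. Let $z=Nu$. Then $\|R\|=O(1/N)$, and both $Y$ and $Y^{-1}$ are $O(1)$. Put
$$y_j=\theta N\Pi RX^jR\Pi,\qquad t_j=\theta N\Pi RX^{-j}RX^jR\Pi .$$
Then $y_0=-Y'$ and $t_0=Y''/2$. By (4),
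$$[Y,p_j]=jy_j,\qquad[p_{-n},[Y,p_n]]=n^2(t_n+t_{-n}).$$

Also $XAX^{-1}=A-\alpha-\theta N\Pi$, so the resolvent identity gives
$$R-XRX^{-1}=\theta N\,R\Pi Y^{-1}\Pi R+O(N^{-2}).$$
Hence $t_j-t_{j-1}=y_{-j}Y^{-1}y_j+O(N^{-3})$, and
$$t_n+t_{-n}=Y(\log Y)''+\sum_{j=1}^ny_{-j}Y^{-1}y_j-\sum_{j=1}^{n-1}y_jY^{-1}y_{-j}+O(n/N^3).$$

By (5), one box changes $\log Y$ by $\theta N^{-2}h(a/N)+O(N^{-3})$. So for $j\neq0$ the matrix elements of $y_j$ are $O(N^{-2})$ times those of $p_j$. Therefore
$$\big\langle Y^{-1}[p_{-n},[Y,p_n]]\big\rangle=n^2\langle(\log Y)''\rangle+O\big(n^2N^{-3}(n+\mathcal S(n))\big).$$

The left side equals
$$\sum_{\lambda,\mu}|p_{\mu\lambda}|^2\Big[w_\lambda\Big(\frac{Y_\mu}{Y_\lambda}-1\Big)+w_\mu\Big(\frac{Y_\lambda}{Y_\mu}-1\Big)\Big]=\frac{\theta n^2}{N^2}\hat\Gamma_n(h)+O\Big(\frac{n^2}{N^3}\big(S(n)+\|\Gamma_n\|\big)\Big).$$
Finally, $(\log Y)''=\theta N^{-3}\sum_jh'(\ell_j/N)+O(N^{-3})$. ∎

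## 6. Critical statistics

### 6.1 Wavelengths above the thermal length

Consider a sequence along which $k\to0$, $\tau k$ stays bounded, and $\tau$ is either fixed or tends to infinity. Constants may now depend on the bound for $\tau k$. Let $\Gamma=-\rho'$, with $\rho$ as in Lemma 3(c), and write $\operatorname{Av}=m^{-1}\sum_{m/2<n\le m}$. By (17) and Corollary 10, $\operatorname{Av}\|\Gamma_n\|\le C$.

Let $h\in\mathcal R$. Lemmas 3(c) and 11 give $\operatorname{Av}|\hat\Gamma_n(h)-\Gamma(h)|\to0$. For each transition, the mean of $h(a/N)$ differs from $h(v)$ by at most $C_h\sigma_N^{1/2}$. To bound $\operatorname{Av}|\hat\Gamma_n(h)-\Gamma_n(h)|$, we divide the transitions into three classes.

- Those with $|v|>V$ contribute $O(1/V)$, by the $f$-sum rule.
- Those with $\sigma_N<\epsilon$ contribute $O(\epsilon^{1/2})$.
- On the others, the weights in $|\Gamma_n|$ are at most $C_V\tau$ times those in $\mathbb M$. By Proposition 7 with $\eta=N$, they contribute at most $C_{h,V,\epsilon}(k^2+\tau k^3)$, which tends to zero.

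Thus
$$\operatorname{Av}|\Gamma_n(h)-\Gamma(h)|\to0.\tag{20}$$
By density, (20) extends to $C_0(\mathbb R)$. Since $|\Gamma_n|\{|v|>V\}\le1/V$, it extends further to functions $h_n$ that are uniformly bounded and equicontinuous on compact sets.

Now let $h$ be bounded and continuous. Let $0\le\vartheta\le1$ be continuous, equal to zero for $|v|\le\delta/2$ and to one for $|v|\ge\delta$. By (16), $\tau S_n(h\vartheta)=\Gamma_n(h_n)$, where
$$h_n(v)=\tfrac12\tau k_n\coth(\tau k_nv)\,h(v)\vartheta(v).$$
These functions are admissible in (20). For the remaining part of $S_n$, Proposition 8 and Corollary 10 give
$$\limsup\,\operatorname{Av}\,\tau S_n\{|v|\le\delta\}\le C_K\delta+C/K .$$
Hence
$$\lim_{\delta\to0}\ \limsup\ \operatorname{Av}|\tau S_n(h)-\Gamma(h_n)|=0.\tag{21}$$

### 6.2 The susceptibility: proof of Theorem 1

For fixed $\tau$ we have $\Gamma=2\tau v\chi(v)dv$. So $\Gamma(h_n)\to\tau\int h\vartheta\chi(v)dv$, uniformly in $n\le m$. By (21), the part $m/2<n\le m$ of the sum in (3) tends to zero. Apply this to $m,m/2,\dots,2^{-j}m$. The remaining terms contribute $O(2^{-j})$, by Corollary 10. This proves (3).

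With $S(n)$ replaced by $\chi$, formula (1) gives exactly $\chi L(1-L/N)$. The error is at most
$$2N\sum_{n\ge1}|S(n)-\chi|\min(L^2/N^2,n^{-2}).$$
For fixed $B$, the terms with $n\le BN/L$ contribute $o(L)$, by (3). The others contribute at most $CL/B$, by Corollary 10. Letting $B\to\infty$ completes the proof. ∎

### 6.3 The Kravtsov–Tsvelik conjecture: proof of Theorem 2

*(i)* By passing to subsequences, we may assume that $\tau k$ is bounded or tends to infinity.

If $\tau k$ is bounded, use (21) with $h=1$ and $\Gamma=\theta^{-1}(\delta_{\theta/2}-\delta_{-\theta/2})$. Then
$$\Gamma(h_n)=\frac{\tau k_n}\theta\coth\frac{\theta\tau k_n}2=\tau S_T(k_n).$$
The sum over dyadic ranges is done as in section 6.2.

Suppose next that $\tau k\to\infty$. Choose $h\in\mathcal R$ with $\sup|h|$ close to one and $h(\pm\theta/2)$ close to $\pm1$. Since $|\hat\Gamma_n(h)|\le\|\Gamma_n\|\sup|h|$, Lemmas 3(c) and 11 give $\|\Gamma_n\|\ge2/\theta-o(1)$. This is uniform in $n\le Bm$, for any fixed $B$. By (17),
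$$S(n)\ge(1-o(1))\,k_n/\theta\qquad(n\le Bm).$$
So the negative terms of the sum (18) add up to $o(mk)$, and by (18) the positive terms do as well. Finally, $0\le S_T(k_n)-k_n/\theta\le CT=o(k)$.

*(ii)* Fix $\epsilon>0$. By (i) there is a $k_0$ such that, for small $T$, the sum in (i) is at most $\epsilon m(T+m/N)$ whenever $m\le k_0N$. By Corollary 10, the modes $n>k_0N$ contribute $O(1/k_0)$ to (1).

Split the other modes at the points $2^jN/L$. Replacing $S(n)$ by $S_T(n/N)$ then costs at most $C\epsilon(\log L+TL)$. Now
$$S_T(k)=\frac{2k}\beta+\frac{4k}{\beta(e^{2\pi k/T}-1)}.$$
The first term contributes $(2/\beta\pi^2)\log L+O_{k_0}(1)$ to (1). The second term is at most $2T/\pi\beta$, and is asymptotic to this value for $k\ll T$. So it contributes $O(TL)$ in general, and $(1+o(1))\,2TL/\pi\beta$ if $TL\to\infty$. This proves (ii).

*(iii)* We have $R_{2,c}(r)+\delta(r)=N^{-1}\sum_{n\ne0}S(|n|)e^{2\pi inr/N}$. Let $\phi$ be smooth with compact support away from zero, and put $\hat\phi(q)=\int\phi(r)e^{2\pi iqr}dr$. For large $NT$,
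$$\int T^{-2}R_{2,c}(r/T)\,\phi(r)\,dr=\frac1{NT}\sum_{n\ne0}\frac{S(|n|)}T\,\hat\phi\Big(\frac n{NT}\Big).$$
Use (i) for $|n|\le BNT$ and Corollary 10 for the rest, and then let $B\to\infty$. The limit is $\int(2q/\beta)\coth(\pi q)\hat\phi(q)\,dq$. Away from the origin, the Fourier transform of $2q\coth\pi q$ is $-1/\sinh^2\pi r$. ∎

## 7. Conclusions

The thermal C-S gas on a ring has an asymptotically linear number variance for every $\beta>0$ and every temperature. Its slope is $\int\rho(1-\theta\rho)(1+\alpha\rho)\,dv$, which lies strictly between zero and one for $\beta\ge1$. The integrand is the long-wavelength dynamic structure factor, in the averaged sense of (3), as generalized hydrodynamics predicts [10]. At low temperature the smoothed long-distance correlations are those conjectured by Kravtsov and Tsvelik.

Three questions are not settled here. We have not transferred the results from the ring to the harmonic trap of [1]. We have not treated the oscillating terms of the conjectured two-point function, or distances of the order of the level spacing. Finally, the error $o(L)$ in Theorem 1 does not decide whether the number variance has a logarithmic correction at fixed temperature.
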